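# On the Memory of Constrained Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained natural power iteration replaces orthogonalization by the inverse, or the inverse square root, of the upper triangle of a Gram matrix. Its $n$ columns span the same nested subspaces as those of orthogonal iteration, but need not be orthogonal. We ask how long the iteration remembers which basis of these subspaces it started from. With the inverse normalizer, the basis is forgotten *exactly*, up to column scaling, after $n-1$ steps, for any sequence of matrices. It follows that the columns cannot collapse under matrices of bounded condition number. For a symmetric matrix, the iteration lags orthogonal iteration by at most $2n-4$ steps, whatever the spectrum. Both $n-1$ and $2n-4$ are sharp. The square-root normalizer behaves differently: it can lose an eigenvector permanently while tracking an arbitrarily slowly rotating covariance matrix.

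## 1 Introduction

Orthogonal iteration computes several eigenvectors by multiplying a block of vectors by a matrix and then orthogonalizing the block [1]. Choi [2], modifying the natural power iteration [3], proposed two iterations that use only the upper triangle of the Gram matrix of the block, and studied their fixed points. The same triangle appears in the constrained EM algorithm of Ahn and Oh [4].

Methods in which each column is corrected by inexact earlier columns are usually analyzed one column at a time. For the triangularized orthogonalization-free method, this gives global convergence without a global rate [5]. For EigenGame [6] and parallel deflation [7], it gives bounds in which each column waits for its predecessors. The resulting delay is a sum of $n-1$ terms that grow as convergence becomes slower.

In this paper we show that the inverse form of Choi's iteration has finite memory (Theorem 1), which makes such an analysis unnecessary. We deduce that it preserves linear independence and computes Lyapunov exponents (Theorem 2). We also deduce that its worst-case delay is exactly $2n-4$ steps (Theorems 3 and 4). We know of no earlier bound for such a method whose delay is independent of the spectrum. Finally, we show that the square-root form can lose linear independence in the limit (Theorem 5). All statements concern exact arithmetic.

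## 2 Constrained Natural Power Iteration

Let $\mathcal U_T[\cdot]$ set the entries below the diagonal to zero. Given $W(0)$ with $n$ columns and real matrices $C(0),C(1),\dots$ of compatible sizes, put $Y(t)=C(t)W(t)$. The *square-root form* and the *inverse form* are

$$W(t+1)=Y(t)\{\mathcal U_T[Y(t)^\top Y(t)]\}^{-1/2},\tag{1}$$

$$W(t+1)=\mathcal N(Y(t)),\qquad \mathcal N(Y)=Y\{\mathcal U_T[Y^\top Y]\}^{-1}.\tag{2}$$

The root in (1) is upper triangular with positive diagonal. For constant symmetric $C$, these are equations (10) and (17) of [2]. We assume throughout that every product $C(t)\cdots C(0)W(0)$ has rank $n$.

The *flag* of a matrix is the sequence of spans of its first $j$ columns, $j=1,\dots,n$. Both normalizers are upper triangular, so they preserve flags. Hence the Gram–Schmidt basis $Q(t)=[q_1(t)\cdots q_n(t)]$ of $W(t)$ follows orthogonal iteration,

$$Q(t+1)R(t)=C(t)Q(t),\tag{3}$$

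where $R(t)$ is upper triangular with positive diagonal entries $r_{jj}(t)$. The iterations differ only in the basis that they choose within the flag.

For nonsingular diagonal $D$ we have $\mathcal N(YD)=\mathcal N(Y)D^{-1}$. Thus column lengths in (2) may oscillate, but they do not affect column directions. We write $W\sim\widetilde W$ if $\widetilde W=WD$ for some such $D$.

Let $W'=\mathcal N(Y)$, let $P_i=y_iy_i^\top/\|y_i\|^2$, and put $\Theta_j=I-\sum_{i\le j}w_i'y_i^\top$. Column $j$ of $W'\mathcal U_T[Y^\top Y]=Y$ reads $\|y_j\|^2w_j'=\Theta_{j-1}y_j$. Therefore $\Theta_j=\Theta_{j-1}(I-P_j)$, and

$$\|y_j\|^2w_j'=\Theta_{j-1}y_j=(I-P_1)\cdots(I-P_{j-1})y_j.\tag{4}$$

So all columns can be updated simultaneously from $Y$. The link between products of projectors and triangular parts of Gram matrices is known from the Gauss–Seidel view of Gram–Schmidt; see Ruhe [8], and [9] with its references. There the projectors are built from vectors that have already been orthogonalized, whereas (4) uses the raw columns.

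## 3 Finite Memory

If $C(t)=I$, formula (4) shows that each step makes one more column orthogonal to its predecessors. For general matrices this argument fails, since each multiplication destroys orthogonality again. We therefore compare two runs, and look at the *rows* of the matrix that relates them.

**Theorem 1.** *Let $W(t)$ and $\widetilde W(t)$ follow (2) with the same matrices $C(t)$. If $W(0)$ and $\widetilde W(0)$ have the same flag, then $W(t)\sim\widetilde W(t)$ for all $t\ge n-1$.*

*Proof.* We show for $k=0,\dots,n-1$ that $\widetilde W(k)\sim W(k)S$, where $S$ is unit upper triangular and its first $k$ rows are those of $I$. For $k=0$ this is the hypothesis. For $k=n-1$ it gives $S=I$, and the relation $\sim$ persists afterwards.

Assume the claim for $k$, and put

$$G=Y(k)^\top Y(k),\qquad T=\mathcal U_T[G],\qquad \widetilde T=\mathcal U_T[S^\top GS].$$

Then

$$\widetilde W(k+1)\sim Y(k)S\widetilde T^{-1}=W(k+1)\,TS\widetilde T^{-1}.$$

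Let $i\le k+1$. We have $e_l^\top S=e_l^\top$ for $l<i$, and hence $Se_i=e_i$. Consequently

$$e_i^\top S^\top GS=\Big(e_i^\top T+\sum_{l<i}g_{il}e_l^\top\Big)S=e_i^\top TS+\sum_{l<i}g_{il}e_l^\top .$$

The first term is supported in columns $i,\dots,n$, and the second in columns $1,\dots,i-1$. Thus $e_i^\top\widetilde T=e_i^\top TS$. The first $k+1$ rows of the upper triangular matrix $TS\widetilde T^{-1}$ are therefore those of $I$. Rescaling its remaining columns completes the induction. ∎

**Corollary 1.** *For $n\ge2$ and $t\ge n-1$, the matrix $W(t)$ is obtained, up to column scaling, by restarting (2) at time $t-n+2$ from $Q(t-n+2)$.*

*Proof.* At time $s=t-n+1$, replace $W(s)$ by $Q(s)R(s)^{-1}$, which has the same flag. The next iterate is $\mathcal N(Q(s+1))=Q(s+1)$. Apply Theorem 1. ∎

For constant invertible $C$, Theorem 1 describes the whole dynamics. Given a flag $\mathcal F$, let $\sigma(\mathcal F)$ be the column directions obtained after $n-1$ steps from any basis of $C^{1-n}\mathcal F$. The map $\sigma$ is injective, since $\sigma(\mathcal F)$ has flag $\mathcal F$. Every orbit lies in its image from time $n-1$ on, and one step sends $\sigma(\mathcal F)$ to $\sigma(C\mathcal F)$. On this image, (2) is exactly conjugate to orthogonal iteration on flags, whether or not it converges.

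Next, rescale the columns of (2) to unit length after each step. Define

$$\gamma_j(t)=\|(I-P_1)\cdots(I-P_{j-1})C(t)w_j(t)\|,\qquad h_j(t)=|q_j(t)^\top w_j(t)|.$$

Thus $h_j(t)$ is the distance from $w_j(t)$ to the span of the earlier columns.

**Theorem 2.** *Let each $C(t)$ be invertible, with spectral condition number $\kappa(t)$. For every initial basis, every $j$ and every $t\ge j-1$,*

$$h_j(t)\ge\prod_{s=t-j+2}^{t-1}\kappa(s)^{-1}.\tag{5}$$

*If $\log\kappa(t)=o(t)$, then*

$$\frac1t\sum_{s<t}\log\gamma_j(s)-\frac1t\sum_{s<t}\log r_{jj}(s)\longrightarrow0.\tag{6}$$

*Proof.* The vector $q_j(t+1)$ is orthogonal to $y_1(t),\dots,y_{j-1}(t)$. Hence (3) and (4) give

$$h_j(t+1)=h_j(t)\,r_{jj}(t)/\gamma_j(t)\ge h_j(t)/\kappa(t),$$

because $r_{jj}(t)\ge\sigma_{\min}(C(t))$ and $\gamma_j(t)\le\|C(t)\|$. The first $j$ columns evolve independently of the others. For $j\ge2$, Corollary 1 lets us restart them at time $t-j+2$ with $h_j=1$, which proves (5). The case $j=1$ is trivial.

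The difference in (6) telescopes to $t^{-1}\log(h_j(0)/h_j(t))$, which tends to zero by (5). ∎

The second average in (6) is the standard QR estimate of the $j$th Lyapunov exponent [10]. Thus (2) yields the same exponents, with no assumption on the gaps between them.

## 4 Delay Relative to Orthogonal Iteration

Now let $C=U\Lambda U^\top\in\mathbb R^{m\times m}$ be constant and symmetric, with $|\lambda_1|\ge\dots\ge|\lambda_m|$ and $\lambda_n\ne0$. Let $U_1=[u_1\cdots u_n]$ and $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We measure the error by

$$\operatorname{err}(W)=\Big(\sum_{j=1}^n\sin^2\angle(w_j,u_j)\Big)^{1/2}=\min_{D\text{ diagonal}}\|WD-U_1\|_F.$$

For $n\le2$, formula (4) gives $W(t)\sim Q(t)$ for all $t\ge1$. We therefore assume $n\ge3$.

**Theorem 3.** *Let $W(t)$ follow (2). If $\operatorname{err}(Q(t))\le1/25$ at some time $t$, then*

$$\operatorname{err}(W(t+\tau))\le\tfrac52\operatorname{err}(Q(t))\qquad\text{for all }\tau\ge2n-4.$$

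Nothing is assumed about the conditioning of $W(t)$ or of $C$. The proof combines Theorem 1 with the classical LU description of orthogonal iteration [11]; see also [12].

*Proof.* We may take $t=0$ and $U=I$. Let $J$ consist of the first $n$ columns of $I$, and put $\delta=\operatorname{err}(Q(0))$.

*The flag.* Rescale $Q(0)$ to $J+E$ with $\|E\|_F=\delta$. Its leading square blocks are nonsingular. Hence there is a nonsingular upper triangular $Z$ such that $L=(J+E)Z$ is unit lower trapezoidal. In the identity

$$(L-J)-J(Z-I)=EZ,$$

the two terms on the left have disjoint supports. Each therefore has Frobenius norm at most $\delta(1+\|Z-I\|_F)$. This gives the standard LU perturbation bound

$$\eta:=\|L-J\|_F\le\frac{\delta}{1-\delta}\le\frac{25}{24}\delta\le\frac1{24}.$$

It suffices to prove that, whenever $W(0)$ has the flag of a unit lower trapezoidal $L$ with $\eta\le1/24$,

$$\operatorname{err}(W(\tau))\le2.4\,\eta\qquad(\tau\ge2n-4).\tag{7}$$

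The flag at time $s$ is that of $L_s=\Lambda^sL\Lambda_1^{-s}$.

*Weighted norms.* Put $\mu_i=\max(|\lambda_i|,|\lambda_n|)$ and $\omega_{ij}=\max(\mu_i/\mu_j,\mu_j/\mu_i)$. For $p\ge0$ define

$$\|M\|_{(p)}^2=\sum_{i,j}\omega_{ij}^{2p}M_{ij}^2.$$

These norms are invariant under transposition and do not increase when entries are set to zero. They are submultiplicative because $\omega_{ij}\le\omega_{ik}\omega_{kj}$. Comparing entries gives

$$\|L_s-J\|_{(p)}\le\eta\quad(p\le s),\qquad \|\Lambda_1B\Lambda_1^{-1}\|_{(p-1)}\le\|B\|_{(p)}\quad(p\ge1).\tag{8}$$

*One normalization.* Fix one of these norms. Let $F$ be strictly lower trapezoidal with $\|F\|\le\eta$, and let $A$ be strictly upper triangular with $\|A\|\le2\eta$. We claim that

$$\mathcal N\big((J+F)(I+A)\big)\sim(J+F)(I+B),\qquad\|B\|\le2\eta,\tag{9}$$

with $B$ strictly upper triangular.

Write $(J+F)^\top(J+F)=I+H$. Since $J^\top F$ is strictly lower triangular,

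$$\|\mathcal U_T[H]\|\le\eta+\eta^2,\qquad\|H\|\le\sqrt2\,\eta+\eta^2\le1.5\eta.$$

The matrix inverted by $\mathcal N$ is $T=I+A+K$, where

$$K=\mathcal U_T[H+A^\top A+A^\top H+HA+A^\top HA].$$

Thus $\|K\|\le\eta+11\eta^2+6\eta^3\le1.5\eta$. Let $\Delta$ be the diagonal part of $T$. The matrix

$$I+B:=(I+A)T^{-1}\Delta=\Delta-KT^{-1}\Delta$$

is unit upper triangular, so $B$ is the strictly upper triangular part of $-KT^{-1}\Delta$. The Neumann series gives

$$\|B\|\le\frac{1.5\eta\,(1+1.5\eta)}{1-3.5\eta}\le2\eta.$$

This proves (9).

*The last $n-1$ steps.* Fix $\tau\ge2n-4$ and put $s_0=\tau-n+2\ge1$. By Theorem 1, replacing $W(s_0-1)$ by $L_{s_0-1}$ does not change the directions at time $\tau$. In this new run, and up to column scaling, the normalization that produces iterate $s$ has input $L_s(I+A_s)$ and output $L_s(I+B_s)$, where

$$A_{s_0}=0,\qquad A_{s+1}=\Lambda_1B_s\Lambda_1^{-1}.$$

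For $s_0\le s\le\tau$ we have $\tau-s\le n-2\le s$. Therefore (8) and (9) give, by induction,

$$\|A_s\|_{(\tau-s)}\le2\eta,\qquad\|B_s\|_{(\tau-s)}\le2\eta.$$

Finally, $L_\tau-J$ and $JB_\tau$ have disjoint supports, so

$$\operatorname{err}(W(\tau))\le\|L_\tau(I+B_\tau)-J\|_F\le\sqrt5\,\eta+2\eta^2\le2.4\,\eta.\qquad∎$$

**Corollary 2.** *Suppose that $|\lambda_{j+1}/\lambda_j|\le\nu<1$ for $j\le\min(n,m-1)$, and that $W(0)$ has independent standard Gaussian entries. Let $0<\delta\le1/8$ and $0<p<1$. With probability at least $1-p$, we have $\operatorname{err}(W(t))\le\delta$ for all*

$$t\ge2n-4+\frac{\log\big(3(mn)^{3/2}/(p\delta)\big)}{\log(1/\nu)}.$$

*Proof.* Let $L$ be the unit lower trapezoidal factor of the Gaussian matrix $X=U^\top W(0)$. For $i>j$,

$$L_{ij}=\frac{X_{i,1:j}\,v}{X_{j,1:j}\,v},$$

where $v$ is a unit null vector of $X_{1:j-1,\,1:j}$. Thus $L_{ij}$ is standard Cauchy. A union bound gives $\|L-J\|_F\le(mn)^{3/2}/p$ with probability at least $1-p$. At time $s=t-2n+4$ we then have $\|L_s-J\|_F\le\nu^s\|L-J\|_F\le\delta/3$, and (7) applies from that time. ∎

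The next theorem shows that neither $n-1$ nor $2n-4$ can be reduced. Even from an almost perfect orthonormal start, the last eigenvector can be absent for $2n-5$ steps.

**Theorem 4.** *Let $m=n\ge3$, $\lambda_1>\dots>\lambda_{n-1}>0$ and $\delta>0$. Put $C=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1},\epsilon)$. There is an orthogonal $W(0)$, independent of $\epsilon$, with $\|W(0)-I\|_F\le\delta$, for which (2) has the following properties.*

*(a) For $1\le\tau\le2n-5$, we have $\cos\angle(w_n(\tau),e_n)\to0$ as $\epsilon\downarrow0$.*

*(b) For small $\epsilon>0$, some $\widetilde W(0)$ with the same flag satisfies $\widetilde W(n-2)\not\sim W(n-2)$.*

*Proof.* Take $W(0)=\exp(\theta\Omega)$, where $\Omega$ is skew-symmetric with all entries below the diagonal equal to $1$. Let $V(t)$ be the first $n-1$ columns of $W(t)$. In this proof put

$$Y=CV,\qquad G=Y^\top Y,\qquad T=\mathcal U_T[G],\qquad M=T-G.$$

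For small $\theta$, the top square block of $V(0)$ is nonsingular. So at each fixed time these matrices are defined and continuous at $\epsilon=0$. At $\epsilon=0$ and $t\ge1$, the matrix $V(t)$ has a nonsingular top block and a zero last row.

*Choice of $\theta$.* Set $\epsilon=0$. If $F$ is square with zero diagonal and strictly lower part $F_-$, then

$$\mathcal N(I+\theta F+O(\theta^2))=I+\theta(F_--F_-^\top)+O(\theta^2).$$

By induction, the top block of $V(t)$ is, up to column scaling, $I+\theta E(t)+O(\theta^2)$. Here $E(t)$ is skew-symmetric and $E_{ij}(t)=(\lambda_i/\lambda_j)^t$ for $i>j$. Hence $G_{j+1,j}(t)$ is a nonzero multiple of

$$\theta(\lambda_{j+1}^2-\lambda_j^2)(\lambda_{j+1}/\lambda_j)^t+O(\theta^2).$$

Fix $\theta>0$ so small that these numbers are nonzero for $t\le2n$ and $j\le n-2$. Require also that $\|W(0)-I\|_F\le\delta$ and that $W_{n1}(0)W_{nn}(0)\ne0$. Each $M(t)$, $t\le 2n$, is then a strictly lower triangular matrix of order $n-1$ whose subdiagonal entries are nonzero at $\epsilon=0$.

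*The last column.* By (4), $w_n(t)$ is a nonzero multiple of $z(t)$, where

$$z(0)=(I-V(0)V(0)^\top)e_n,\qquad z(t+1)=(I-V(t+1)Y(t)^\top)Cz(t).$$

Define $f(0)=f(1)=V(0)^\top e_n$ and $f(t+2)=T(t)^{-\top}f(t+1)$. Then $Y(t)^\top e_n=\epsilon^{t+1}f(t+1)$. The first entry of each $f(s)$ is nonzero at $\epsilon=0$, because $T(t)^{-\top}$ is nonsingular and lower triangular.

Using $Y(t)=V(t+1)T(t)$, we obtain $z(t)=\epsilon^te_n+V(t)x(t)$, where

$$x(0)=-f(0),\qquad x(t+1)=M(t)x(t)-\epsilon^{2t+2}f(t+1).$$

Thus

$$x(\tau)=-\sum_{s=0}^{\tau}\epsilon^{2s}M(\tau-1)\cdots M(s)f(s).\tag{10}$$

A product of $n-1$ matrices $M(\cdot)$ vanishes. So only terms with $s\ge s_*:=\max(0,\tau-n+2)$ remain. Entry $\tau-s_*+1$ of $M(\tau-1)\cdots M(s_*)f(s_*)$ is the product of $f_1(s_*)$ and $\tau-s_*$ subdiagonal entries. It is therefore nonzero at $\epsilon=0$.

For $1\le\tau\le2n-5$ we have $2s_*<\tau$. Hence $\epsilon^{-2s_*}z(\tau)$ tends to a nonzero vector whose last entry is zero. This proves (a).

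For (b), take $z(0)+w_1(0)$ as the last initial column. This changes $x(n-2)$ by $M(n-3)\cdots M(0)e_1\ne0$ and leaves the term $\epsilon^{n-2}e_n$ unchanged. Since $e_n$ is not in the range of $V(n-2)$, the direction of the last column changes. ∎

## 5 Square-Root Normalizer

The natural power iteration was introduced for tracking a changing covariance matrix [3]. By Theorem 2, the inverse form keeps its columns uniformly independent under any sequence with bounded condition numbers. The square-root form can fail to do so even under a slow uniform rotation.

**Theorem 5.** *Let $m=n=3$ and $\lambda_1>\lambda_2>0$. Let $O$ be the rotation about $e_3$ through an angle $\theta$, and let*

$$C(t)=O^t\operatorname{diag}(\lambda_1,\lambda_2,\epsilon)\,O^{-t}.$$

*For each sufficiently small $\theta\ne0$ there is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. Iteration (1) has a tracking solution $W(t)=O^tX_*$, where $\|X_*-I\|$ is at most of order $|\theta|$. Moreover, there is an open set of nonsingular initial matrices, with $X_*$ in its closure, from which*

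$$\cos\angle(w_j(t),e_3)\to0\quad\text{exponentially, for }j=1,2,3.$$

Thus all three columns collapse into a plane, and the eigenvector that is lost is the one that does not move.

*Proof.* The matrix $X(t)=O^{-t}W(t)$ follows (1) with the constant matrix $\Gamma=O^{-1}\operatorname{diag}(\lambda_1,\lambda_2,\epsilon)$. Write $X=[V\ w]$, and let a prime denote the next iterate. The triangular root in (1) is

$$\widehat Z=\begin{bmatrix}Z&v\\0&\rho\end{bmatrix},\qquad\rho=\|\Gamma w\|,\qquad v=(Z+\rho I)^{-1}(\Gamma V)^\top\Gamma w,$$

where $Z^2=\mathcal U_T[(\Gamma V)^\top\Gamma V]$. The update is

$$V'=\Gamma VZ^{-1},\qquad w'=(\Gamma w-V'v)/\rho.\tag{11}$$

*The first two columns.* At $\theta=\epsilon=0$, the map $V\mapsto V'$ fixes $[e_1\ e_2]$. Its derivative there sends $E$ to $E'$, where

$$E'_{21}=\frac{\lambda_2}{\lambda_1}E_{21},\qquad E'_{12}=\frac{\lambda_1E_{12}-\lambda_2E_{21}}{\lambda_1+\lambda_2},$$

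and all other entries vanish. The spectral radius is less than one. So for all small $\theta$ and $\epsilon$, the map is a uniform contraction of a closed ball $\mathcal B$ about $[e_1\ e_2]$, in a suitable norm.

Let $V_*$ be its fixed point for $\epsilon=0$. It differs from $[e_1\ e_2]$ by at most a constant times $|\theta|$. Its third row is zero, so it is also the fixed point for every small $\epsilon$. By (11), $X_*=[V_*\ e_3]$ is fixed.

Fix $\theta\ne0$. All constants below are independent of $\epsilon$. At $V=V_*$ write

$$Z=\begin{bmatrix}a&r\\0&b\end{bmatrix},\qquad a,b>0.$$

The off-diagonal entry of $(\Gamma V_*)^\top\Gamma V_*$ is $g=r(a+b)$. If $r$ were zero, $V_*$ would be orthonormal, and $\Gamma V_*=V_*Z$ would make the leading $2\times2$ block of $\Gamma$ symmetric. This is impossible since $(\lambda_1+\lambda_2)\sin\theta\ne0$. Hence $rg>0$.

*The third column when $V=V_*$.* By (11), there is $c_0>1$ such that $\|w'\|<c_0$ for all $V\in\mathcal B$ and $w\ne0$. We may therefore restrict attention to $\|w\|\le c_0$. Write $w=V_*x+he_3$, so that

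$$\rho^2=\|\Gamma V_*x\|^2+\epsilon^2h^2.\tag{12}$$

For $V=V_*$, equation (11) becomes

$$(Z+\rho I)x'=\big(Z-(g/\rho)e_2e_1^\top\big)x.$$

Put $p=ax_1+rx_2$. Solving for the old variables gives

$$p=p'+\rho x_1',\qquad x_1=\alpha x_1'-\beta p',\tag{13}$$

where

$$\alpha=\frac{\rho\,(ab+(a+b)\rho)}{rg+ab\rho},\qquad\beta=\frac{\rho^2}{rg+ab\rho}.$$

Use the norm $|x|_*=\max(|p|,|x_1|,|p+x_1|)$. Choose $\rho_0>0$ so that $\rho+\alpha+\beta\le1/2$ whenever $\rho\le\rho_0$. For such $\rho$, (13) gives

$$|p|\le(1-\rho)|p'|+\rho|p'+x_1'|,\qquad|x_1|\le\tfrac12|x'|_*,\qquad|p+x_1|\le(1-\beta)|x'|_*.$$

The last inequality uses $p+x_1=(\rho+\alpha)(p'+x_1')+(1-\rho-\alpha-\beta)p'$. Hence $|x'|_*\ge|x|_*$. If two consecutive steps have $\rho,\rho'\le\rho_0$, the same inequalities give

$$|x|_*\le\big(1-\min(\beta,\rho\beta')\big)|x''|_*.\tag{14}$$

Now suppose that $\rho>\rho_0$, and take $\epsilon c_0\le\rho_0/2$. Then (12) bounds $|x|_*$ below. The coefficients in (13) are bounded because $\rho\le\lambda_1c_0$. So $|x'|_*\ge c$ for a constant $c>0$. In both cases,

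$$|x'|_*\ge\min(|x|_*,c).\tag{15}$$

Every orbit with $V=V_*$ and $x(0)\ne0$ eventually has $|x|_*\ge c$. Otherwise $\rho\le\rho_0$ at every step. By (12) and (15), $\rho$ and $\beta$ would then stay bounded away from zero, and (14) would make $x$ unbounded, contradicting $\|w\|\le c_0$.

*An open set of collapsing orbits.* Consider the set where $V\in\mathcal B$, $\|w\|\le c_0$ and $|x|_*\ge c/2$. On it, (12) bounds $\rho$ below. Hence $x'$ is uniformly Lipschitz in $V$, and $\|\widehat Z^{-1}\|\le c_1$ for a constant $c_1$.

Let $\mathcal D$ be the open set of nonsingular $X$ with

$$\|V-V_*\|<\delta,\qquad\|w\|<c_0,\qquad|x|_*>3c/4.$$

The contraction bounds $\sum_t\|V(t)-V_*\|$ by a constant times $\delta$. For small $\delta$, induction using (15) shows that an orbit from $\mathcal D$ satisfies

$$|x(t)|_*\ge\tfrac34c-\text{const}\sum_{s<t}\|V(s)-V_*\|\ge\tfrac12c$$

for all $t$. Its column lengths are therefore bounded below. On the other hand,

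$$e_3^\top X(t+1)=\epsilon\,e_3^\top X(t)\widehat Z(t)^{-1}.$$

For $\epsilon c_1<1$, the third row of $X(t)$, which equals that of $W(t)$, tends to zero exponentially.

The nonsingular initial matrices whose orbits meet $\mathcal D$ form an open set. It contains $[V_*\ \ V_*x+e_3]$ for every small $x\ne0$, so $X_*$ is in its closure. ∎

For the same matrices with $\epsilon<\lambda_2$, the inverse form finds $e_3$ whenever $e_3^\top q_3(0)\ne0$. Indeed, $q_3(t+1)$ is parallel to $C(t)^{-1}q_3(t)$, so its direction tends to that of $e_3$. By Corollary 1, $W(t+1)\sim\mathcal N(C(t)Q(t))$ for $t\ge1$, and (4) gives the same limit for $w_3(t)$.

## 6 Numerical Example

An exact computation illustrates Theorem 1. Take $C=\operatorname{diag}(3,2,1)$ and

$$w_1(0)=(2,3,6)^\top,\qquad w_2(0)=e_2,\qquad w_3(0)=e_3+\xi w_1(0)+\zeta w_2(0).$$

The flag does not depend on $\xi$ or $\zeta$. Formula (4) gives

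$$W(1)\sim\begin{bmatrix}1&-1&-1+6\xi\\1&2&-1-12\xi\\1&-1&2+6\xi\end{bmatrix},\qquad W(2)\sim\begin{bmatrix}3&-3&-45\\2&5&-16\\1&-1&167\end{bmatrix}.$$

The parameter $\zeta$ disappears after one step, and $\xi$ after two. The last two columns displayed for $W(2)$ have inner product $-112$. So the initial basis has been forgotten although the columns are not orthogonal.

## 7 Discussions

The inverse form of the constrained natural power iteration is orthogonal iteration followed by a read-out of finite length. This explains why its columns stay independent and why its delay does not depend on the spectrum. In [2] it was offered as a cheaper variation of the square-root form. Theorems 2 and 5 show that it also has a tracking guarantee that the square-root form lacks.

Theorem 1 allows rectangular matrices. It therefore covers the iteration that alternates $\mathcal N$ with multiplication by a data matrix and by its transpose, as the constrained EM algorithm [4] does.

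Two limitations remain. A step of (2) costs $O(mn^2)$ operations besides the multiplication, the same order as orthogonalization, so its advantage is that the columns can be updated simultaneously. Also, (10) with $\tau=n-2$ shows that the columns can pass within order $\epsilon^{n-2}$ of linear dependence when the condition number is of order $1/\epsilon$. We make no claim about floating-point stability for such spectra.
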